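# Nearly Linear Sparsifiers for the Squared Laplacian of Regular Graphs, and Sharp Exponents for Higher Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

$L^\gamma$-PageRank replaces the graph Laplacian $L$ by a power $L^\gamma$. For $\gamma>1$, spectral sparsifiers need not preserve this matrix. We prove that every unweighted regular graph on $n$ nodes, undirected or directed, has a reweighted subgraph with $\tilde O(n/\varepsilon^2)$ edges such that $\|\tilde Lx-Lx\|_2\le\varepsilon\|Lx\|_2$ for all $x$. In the undirected case this preserves $L^\gamma$ for all $\gamma\le2$, whatever the condition number. The proof rests on a structural theorem, valid for all weights: a nearly harmonic map on an undirected or Eulerian graph is, on average, locally $O(\log n)$-dimensional.

We then show that $\gamma=2$ is the exact limit of nearly linear sparsification. For every $\gamma>2$ and constant accuracy, we determine the worst-case number of edges for unweighted undirected graphs, up to logarithmic factors. On regular graphs it is $n^{2-1/(2\gamma-3)}$ up to $\gamma=5/2$ and $n^{3/2}$ afterwards. Without regularity it becomes quadratic exactly at $\gamma=3$. The upper bounds are existence results.

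## 1 Introduction

### 1.1 Context

Graph-based semi-supervised learning spreads a few labels over a graph by penalizing the energy $x^TLx$. Zhou and Belkin [2] advocated higher-order penalties. Bautista, Abry and Gonçalves [1] built $L^\gamma$-PageRank on the observation that $L^\gamma$ is the Laplacian of a signed graph, the $L^\gamma$-graph. They report gains for powers up to 7, attribute them to the richer topology of these graphs, and call for a closer study of it.

This paper measures how much richer that topology is. For $\gamma=1$, every graph is equivalent, up to a factor $1\pm\varepsilon$, to one with $O(n/\varepsilon^2)$ edges [3]. This is a standard way of scaling Laplacian methods to dense data [4]. We ask how many edges are needed to reproduce the $L^\gamma$-graph.

### 1.2 Related works

Spectral sparsifiers [3, 5, 6] settle the range $\gamma\le1$ by operator monotonicity. For $\gamma>1$ they give $O(n\kappa^{\gamma-1}/\varepsilon^2)$ edges, where $\kappa$ is the condition number of $L$. Even on regular graphs $\kappa$ can have order $n^2$, and then this bound is void for $\gamma\ge3/2$.

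Other sparsifiers treat powers of the random walk [7, 8] or Eulerian digraphs [9, 10]. Their errors are measured against a first-order energy, not against $\|Lx\|$. Babecki, Steinerberger and Thomas [11] preserve the lowest eigenpairs exactly, a device that we use for $\gamma>2$. Discrepancy methods give spectral sparsifiers that obey prescribed linear constraints [12, 13, 14], and our rounding lemma is of this kind. The difficulty here is to find about $n$ constraints that control $\|Lx\|$ for every $x$.

We obtain them from optimal transport. The idea of testing an equilibrium against a transport map comes from Gromov's proof of the isoperimetric inequality and from Serre's inequality for divergence-free positive tensors [15]. Hino's bound on the martingale dimension of fractals [16] is a continuous relative of our structural theorem.

### 1.3 Goals, contributions and outline

We prove four results.

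1. On any weighted undirected or Eulerian graph, the increments of a map $\Psi$ at each node lie near a subspace of dimension $O(\log n)$, with total error controlled by $L\Psi$ (Theorem 1).
2. On such graphs, $\tilde O(n\rho/\varepsilon^2)$ edges approximate the operator $L$ with relative Euclidean error $\varepsilon$ (Theorem 2). Here $\rho$ measures irregularity and equals 1 on regular graphs.
3. For undirected graphs and $1\le\gamma\le2$, the degree ratio replaces the condition number: $\tilde O(n\rho^{\gamma-1}/\varepsilon^2)$ edges preserve $L^\gamma$. At constant accuracy this is nearly tight when $n\ge4\rho^\gamma$ (Theorem 3).
4. For every $\gamma>2$ we find the optimal exponent for regular graphs and for all unweighted graphs, both undirected (Theorem 4).

Section 2 fixes the notation and Section 3 states the results. Section 4 applies them to PageRank. The main proofs are in the Appendix.

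## 2 State of the art

### 2.1 Preliminaries

A graph has $n\ge2$ nodes, none isolated, and a nonnegative weight matrix $W$ with zero diagonal. It is *Eulerian* if $\sum_uW_{vu}=\sum_uW_{uv}=:d_v$ for all $v$, and *undirected* if $W=W^T$. An edge is one arc $(v,u)$ in the directed case and a pair of opposite arcs in the undirected case. A *regular* graph is unweighted, with all in- and out-degrees equal.

Let $D=\operatorname{diag}(d_v)$ and $L=D-W$. For Eulerian graphs,
$$x^TLx=\tfrac12\sum_{v,u}W_{vu}(x_v-x_u)^2 .$$
If the graph is connected, then $L^+L=LL^+=\Pi$, the projection orthogonal to the constants.

Let $\Delta$ be the largest number of out-neighbors of a node and $w_{\max}$ the largest weight. The *irregularity* is
$$\rho=\Delta\,w_{\max}/d_{\min}\ \ge\ d_{\max}/d_{\min}.$$
For unweighted graphs it is the ratio of the extreme degrees.

A *reweighting* multiplies the weight of each edge $e$ by $1+s_e\ge0$, and its *size* is the number of surviving edges. We write $\tilde L$ for its Laplacian and $E=\tilde L-L$. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. Constants may depend on $\gamma$, and $\tilde O$ hides a fixed power of $\log n$. Throughout, $0<\varepsilon\le1/2$.

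### 2.2 $L^\gamma$-PageRank and spectral sparsifiers

For an undirected graph, let $D_\gamma$ be the diagonal of $L^\gamma$. Given labels $y$ and $\mu>0$, the method of [1] ranks the nodes by
$$q=\mu\,(L^\gamma+\mu D_\gamma)^{-1}y .$$
It evaluates a set $S$ by the generalized Cheeger ratio
$$h_S^{(\gamma)}=\frac{\mathbf 1_S^TL^\gamma\mathbf 1_S}{\min(\mathbf 1_S^TD_\gamma\mathbf 1_S,\ \mathbf 1_{S^c}^TD_\gamma\mathbf 1_{S^c})}.$$

**Definition 1.** A *$(\gamma,\varepsilon)$-sparsifier* of an undirected graph is a weighted undirected graph on the same nodes with
$$(1-\varepsilon)L^\gamma\preceq\tilde L^\gamma\preceq(1+\varepsilon)L^\gamma .$$

The Löwner–Heinz theorem [17] states that $0\preceq A\preceq B$ implies $A^\beta\preceq B^\beta$ for $0\le\beta\le1$. Hence a $(\gamma,\varepsilon)$-sparsifier also serves every smaller power.

The converse fails badly. Give an even cycle the alternating weights $1\pm\varepsilon$. This is a $(1,\varepsilon)$-sparsifier of the cycle. Yet for $x_v=\cos(2\pi v/n)$, the ratio $\|\tilde Lx\|/\|Lx\|$ is at least of order $\varepsilon n$.

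## 3 Sparsification of $L^\gamma$-graphs

### 3.1 The local dimension of nearly harmonic maps

In the cycle example, a smooth signal has a large gradient and a tiny Laplacian, and the reweighting destroys the cancellation between them. On a grid in $\mathbb R^k$, the main cancellation is kept by $k$ linear conditions per node. Our first result says that every Eulerian graph behaves as if $k=O(\log n)$.

**Theorem 1.** *Consider an Eulerian graph and a map $\Psi$ from its nodes to a Euclidean space. There are subspaces $T_v$ of dimension at most $4\log n$ such that*
$$\sum_{v,u}W_{vu}\operatorname{dist}(\Psi_v-\Psi_u,\,T_v)\ \le\ 3\sqrt{\log n}\,\sum_v\|(L\Psi)_v\| .$$

See Appendix A.1. The bound does not involve the degrees, the weights or the dimension of the target.

### 3.2 The range $\gamma\le2$

We keep the components along $T_v$ exactly and let the remainders fluctuate. This requires a matrix Bernstein bound that respects linear constraints.

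**Lemma 1.** *Let $p_e\in(0,1]$, and let $\mathcal S$ be a subspace of codimension at most $c$ in the space of vectors $(s_e)$. For $1\le j\le J$, let $(X_e^{j})_e$ be a family of $n\times n$ matrices, with $X_e^{1}\ne0$ for all $e$. Suppose that $\sigma_j>0$ and that, over the indices with $p_e<1$,*
$$\|X_e^j\|\le\sigma_jp_e,\qquad\Big\|\sum_e\frac{X_e^j(X_e^j)^T}{p_e}\Big\|\le\sigma_j^2,\qquad\Big\|\sum_e\frac{(X_e^j)^TX_e^j}{p_e}\Big\|\le\sigma_j^2 .$$
*Then some $s\in\mathcal S$ has all $s_e\ge-1$, has at most $\sum_ep_e+2c+2$ coordinates different from $-1$, and satisfies*
$$\Big\|\sum_es_eX_e^j\Big\|\le\sigma_j\,(4\log(2nJ)+1)\quad\text{for all } j .$$

See Appendix A.2. Together with Theorem 1, this gives the estimate behind all our upper bounds.

**Proposition 1.** *Consider a connected Eulerian graph and $r\ge1$. Let $\Psi\in\mathbb R^{n\times n}$ and $B=L\Psi$, and let $\mathcal U\subseteq\mathbb R^n$ be a subspace of dimension at most $r$. There is a reweighting of size $\tilde O(nr)$ that preserves all in- and out-degrees, satisfies $E\,\mathcal U=0$, and obeys*

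- *(a) $\|E\Psi\|\le\tilde O\big(\|B\|/\sqrt r+\|B\|_F\sqrt{\Delta/n}\,/r\big)$;*
- *(b) $\|ED^{-1}\|\le\tilde O(\sqrt{\rho/r})$;*
- *(c) $\|L^{+/2}EL^{+/2}\|\le\tilde O(1/\sqrt r)$, if the graph is undirected.*

See Appendix A.3.

**Theorem 2.** *Every Eulerian graph has a degree-preserving reweighting of size $\tilde O(n\rho/\varepsilon^2)$, undirected if the graph is, such that*
$$\|\tilde Lx-Lx\|\le\varepsilon\|Lx\|\qquad\text{for all }x\in\mathbb R^n .$$
*For regular graphs and regular digraphs, the size is $\tilde O(n/\varepsilon^2)$.*

See Appendix A.4. To pass to other powers, take a connected undirected graph, regard $L$ as an invertible operator on $\mathbf 1^\perp$, and set
$$\eta_\gamma=\|L^{\gamma/2-1}EL^{-\gamma/2}\| .$$

**Lemma 2.** *For $1\le\gamma\le2$ we have $\eta_\gamma\le\eta_1^{2-\gamma}\eta_2^{\gamma-1}$. For any $\gamma\ge1$, a reweighting with $\eta_\gamma\le\varepsilon/(2\gamma+4)$ is a $(\gamma,\varepsilon)$-sparsifier.*

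See Appendix A.5.

**Theorem 3.** *Let $1\le\gamma\le2$.*

1. *Every undirected graph has a reweighting of size $\tilde O(n\rho^{\gamma-1}/\varepsilon^2)$ that is a $(\gamma,\varepsilon)$-sparsifier.*
2. *Let $\rho\ge1$ be an integer and $n\ge4\rho^\gamma$. Some unweighted undirected graph with at most $n$ nodes and irregularity at most $\rho$ requires $\Omega(n\rho^{\gamma-1}/\log n)$ edges in every $(\gamma,1/2)$-sparsifier.*

See Appendices A.6 and A.8.

### 3.3 The range $\gamma>2$

Define $\theta(\gamma)$ for two classes of undirected graphs as follows.

| Power | Regular graphs | Unweighted graphs |
|---|---|---|
| $2<\gamma\le5/2$ | $2-\dfrac1{2\gamma-3}$ | $\dfrac{\gamma+1}2$ |
| $5/2\le\gamma\le3$ | $3/2$ | $\dfrac{5\gamma-9}{2\gamma-3}$ |
| $\gamma\ge3$ | $3/2$ | $2$ |

**Theorem 4.** *Fix $\gamma>2$ and one of the two classes.*

1. *Every graph in the class has a reweighting of size $\tilde O(n^{\theta(\gamma)}/\varepsilon^2)$ that is a $(\gamma,\varepsilon)$-sparsifier.*
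2. *For all large $n$, some graph in the class with at most $n$ nodes requires $\Omega(n^{\theta(\gamma)}/\log n)$ edges in every $(\gamma,1/2)$-sparsifier, whether or not it is a subgraph.*
3. *On such graphs, any encoding that determines a matrix $M$ with $\frac12L^\gamma\preceq M\preceq\frac32L^\gamma$ needs $\Omega(n^{\theta(\gamma)})$ bits in the worst case.*

See Appendices A.6–A.8.

**Discussion.** On a regular graph, the $L^\gamma$-graph needs only polylogarithmically more edges than the Laplacian as long as $\gamma\le2$. Every larger power can need polynomially more. The lower bounds show the mechanism. A slowly varying signal leaves a faint trace on well-connected nodes, and a power above 2 amplifies that trace enough to reveal how those nodes are wired.

## 4 Consequences for PageRank

### 4.1 $L^\gamma$-PageRank

Tildes denote quantities computed on a second graph. Put $M=L^\gamma+\mu D_\gamma$ and $\|x\|_M^2=x^TMx$.

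**Corollary 1.** *A $(\gamma,\varepsilon)$-sparsifier changes every $h_S^{(\gamma)}$ by a factor of at most $(1+\varepsilon)/(1-\varepsilon)$. It also satisfies $\|\tilde q-q\|_M\le2\varepsilon\|q\|_M$ for all $y$ and $\mu$. Conversely, a graph with $\|\tilde q-q\|_M\le\frac13\|q\|_M$ for all real $y$ and all $\mu>0$ is a $(\gamma,1/2)$-sparsifier.*

*Proof.* Testing Definition 1 on coordinate vectors gives $(1-\varepsilon)D_\gamma\preceq\tilde D_\gamma\preceq(1+\varepsilon)D_\gamma$. The claim on $h_S^{(\gamma)}$ follows, as does $(1-\varepsilon)M\preceq\tilde M\preceq(1+\varepsilon)M$. The worst relative error of $\tilde q$ equals $\|M^{1/2}\tilde M^{-1}M^{1/2}-I\|$, which is therefore at most $2\varepsilon$. If this norm is at most $1/3$, then $\frac34M\preceq\tilde M\preceq\frac32M$, and we let $\mu\to0$. ∎

Theorems 3 and 4 thus also give the number of edges needed to reproduce $L^\gamma$-PageRank in this sense.

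### 4.2 Standard PageRank

**Corollary 2.** *The reweighting of Theorem 2 satisfies, for all $y$ and all $c>0$,*
$$\|(\tilde L^T+cI)^{-1}y-(L^T+cI)^{-1}y\|\le2\varepsilon\,\|(L^T+cI)^{-1}y\| .$$
*On a regular graph or digraph, one subgraph with $\tilde O(n/\varepsilon^2)$ edges therefore preserves all personalized PageRank vectors, for all restart probabilities, with relative Euclidean error $2\varepsilon$.*

*Proof.* Since $z^TLz\ge0$, we have $\|(L+cI)z\|\ge\|Lz\|$ for all $z$, so $\|E(L+cI)^{-1}\|\le\varepsilon$. The two solutions satisfy $\tilde x-x=-(L^T+cI)^{-1}E^T\tilde x$. Hence $\|\tilde x-x\|\le\varepsilon\|\tilde x\|\le2\varepsilon\|x\|$. For degree $d$, the PageRank vector is $\mu d\,(L^T+\mu dI)^{-1}y$. ∎

## 5 Conclusion

Regular undirected graphs admit nearly linear sparsifiers for $L^\gamma$ precisely when $\gamma\le2$. Beyond that point we found the exact exponents for regular graphs and for unweighted graphs. The positive results come from one fact: nearly harmonic maps are locally low-dimensional.

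We have not analysed the running time of the constructions, and a nearly linear time algorithm is the main open problem. The logarithmic factors are not optimized, and the lower bounds concern constant accuracy only.

## Appendix A: Proofs

For the upper bounds we treat each connected component separately, so we assume that the graph is connected.

### A.1 Proof of Theorem 1

Let $z_1,\dots,z_N$ be the distinct values of $\Psi$, and let $\omega$ be a standard Gaussian vector in the target space.

*Cells of equal measure* (as in [18]). The function
$$a\mapsto\mathbb E\max_i(\langle\omega,z_i\rangle-a_i)+\frac1N\sum_ia_i$$
is convex and is invariant under adding a constant to $a$. It is at least $\frac1N\sum_ia_i-\min_ia_i$, so it has a minimizer $a$. Let $\Omega_i$ be the convex set of those $\omega$ for which the maximum is attained at $i$. Ties have probability zero, so the $i$-th partial derivative is $1/N-\mathbb P(\Omega_i)$. Hence $\mathbb P(\Omega_i)=1/N$.

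*Each cell is thin in few directions.* Let $m_i$ and $\Sigma_i$ be the mean and covariance of $\omega$ conditioned on $\Omega_i$. The conditional law has relative entropy $\log N$ with respect to the Gaussian. Gaussians maximize entropy at fixed covariance, so
$$\log N\ \ge\ \tfrac12\|m_i\|^2+\tfrac12\sum_{\sigma}(\sigma-1-\log\sigma),$$
where $\sigma$ runs over the eigenvalues of $\Sigma_i$. Each term of the sum is nonnegative, and it exceeds $1/2$ when $\sigma<1/4$. Thus $\|m_i\|\le\sqrt{2\log n}$, and the eigenvectors with $\sigma<1/4$ span a space $T_i$ of dimension at most $4\log n$.

*Increments.* For $j\ne i$, the variable $Y=\langle\omega,z_i-z_j\rangle-a_i+a_j$ is nonnegative on $\Omega_i$. Conditioned on $\Omega_i$, its survival function $F$ is log-concave by Prékopa's theorem, and $F(0)=1$. So $F(s+t)\le F(s)F(t)$, and
$$\mathbb EY^2=2\int_0^\infty\!\!\int_0^\infty F(s+t)\,ds\,dt\le2(\mathbb EY)^2 .$$
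The standard deviation of $Y$ is therefore at most its mean. This gives
$$\tfrac12\operatorname{dist}(z_i-z_j,T_i)\le\|\Sigma_i^{1/2}(z_i-z_j)\|\le\langle m_i,z_i-z_j\rangle-a_i+a_j ,$$
which also holds for $j=i$.

Give each node $v$ the data $T_v,m_v,a_v$ of its value $\Psi_v$. Multiply the last inequality by $W_{vu}$ and sum over $v,u$. The terms $a_u-a_v$ cancel because the graph is Eulerian. The right side becomes
$$\sum_v\langle m_v,(L\Psi)_v\rangle\le\sqrt{2\log n}\,\sum_v\|(L\Psi)_v\| .$$
Since $2\sqrt2<3$, the theorem follows. ∎

### A.2 Proof of Lemma 1

The argument combines the constrained rounding of [19] with the potential method of [14, 20]. Set $s_e=0$ when $p_e=1$ and discard these indices. For the others, put
$$Y_e=\bigoplus_j\frac1{4\sigma_jp_e}\begin{pmatrix}0&X_e^j\\(X_e^j)^T&0\end{pmatrix}.$$
Then $Y_e\ne0$, $\|Y_e\|\le1/4$ and $\sum_ep_eY_e^2\preceq I/16$. Define
$$M(x)=\sum_e(x_e-p_e)Y_e+4\sum_ex_e(1-x_e)Y_e^2,\qquad\Phi(x)=\operatorname{tr}e^{M(x)} .$$
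Let $x$ minimize $\Phi$ subject to $x_e\in[0,1]$, $\sum_ex_e=\sum_ep_e$ and $s:=(x_e/p_e-1)_e\in\mathcal S$. The point $p$ is feasible, so
$$\lambda_{\max}\Big(\sum_e(x_e-p_e)Y_e\Big)\le\log\Phi(x)\le\log\Phi(p)\le\log(2nJ)+\tfrac14 .$$
Read block by block, this is the required norm bound.

It remains to bound the size of $A=\{e:0<x_e<1\}$. Write $M=M(x)$. In a direction $y$ supported on $A$,
$$M'=\sum_ey_eZ_e,\qquad M''=-8\sum_ey_e^2Y_e^2,$$
where $Z_e=Y_e+4(1-2x_e)Y_e^2$ satisfies $Z_e^2\preceq4Y_e^2$. Put $\beta_e=\operatorname{tr}(e^MY_e^2)>0$. Work in an eigenbasis of $M$ and bound logarithmic means by arithmetic means. This gives
$$\Phi''=\int_0^1\operatorname{tr}\big(e^{tM}M'e^{(1-t)M}M'\big)\,dt+\operatorname{tr}(e^MM'')\ \le\ \operatorname{tr}(e^MM'^2)-8\sum_e\beta_ey_e^2 .$$

In the coordinates $\sqrt{\beta_e}\,y_e$, the form $\operatorname{tr}(e^MM'^2)$ is positive semidefinite with trace at most $4|A|$. At most $|A|/2$ of its eigenvalues reach 8. So $\Phi''$ is negative definite on a subspace of dimension at least $|A|/2$.

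If $|A|/2>c+1$, this subspace contains a nonzero direction that respects all equality constraints, which contradicts minimality. Hence $|A|\le2c+2$. Finally, at most $\sum_ep_e$ coordinates of $x$ equal 1. ∎

### A.3 Proof of Proposition 1

Write $\Psi_v$ for row $v$ of $\Psi$, viewed as a vector.

*Levels.* We build decreasing orthogonal projections $Q_0=I,Q_1,\dots$ of ranks $k_j$. Given $Q_j\ne0$, apply Theorem 1 to the map $v\mapsto Q_j\Psi_v$, with values in the range of $Q_j$. This gives subspaces $T_v^j$. Let $\xi^j_{vu}$ be the component of $W_{vu}Q_j(\Psi_v-\Psi_u)$ orthogonal to $T_v^j$. By Cauchy–Schwarz,
$$A_j:=\sum_{v,u}\|\xi^j_{vu}\|\le3\sqrt{n\log n}\,\|BQ_j\|_F\le3\sqrt{n\log n}\,\min\big(\|B\|_F,\sqrt{k_j}\,\|B\|\big).$$
If $A_j=0$, set $Q_{j+1}=0$; this level will need no family below. Otherwise put
$$t_j=\frac{A_j}{nr},\qquad M_j=t_j\sum_{\xi^j_{vu}\ne0}\frac{\xi^j_{vu}(\xi^j_{vu})^T}{\|\xi^j_{vu}\|},\qquad\alpha=\frac{18\|B\|^2\log n}r .$$
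Then $\operatorname{tr}M_j=A_j^2/(nr)\le k_j\alpha/2$. Let $Q_{j+1}$ project onto the eigenvectors of $M_j$ with eigenvalue above $\alpha$. Then $k_{j+1}\le k_j/2$, so there are $\ell\le\log_2n+1$ levels. The projections $P_j=Q_j-Q_{j+1}$ sum to $I$, and $\|P_jM_jP_j\|\le\alpha$.

*Constraints.* Let $\mathcal S$ consist of the vectors $s$ that preserve all degrees, satisfy $E\,\mathcal U=0$, and obey
$$\sum_us_{vu}W_{vu}Q_j(\Psi_v-\Psi_u)\ \perp\ T_v^j\qquad\text{for all }v,j .$$
Here $s_{vu}=s_e$ for the edge $e$ containing the arc $(v,u)$. The codimension is at most $2n+nr+4n\ell\log n$.

*Probabilities.* In the undirected case, for $e=\{u,v\}$, let
$$X_e^{\mathrm c}=W_{vu}L^{+/2}(\delta_v-\delta_u)(\delta_v-\delta_u)^TL^{+/2},\qquad\tau_e=\operatorname{tr}X_e^{\mathrm c}.$$
Then $\sum_eX_e^{\mathrm c}=\Pi$. In the directed case let $\tau_e=0$. Set
$$p_e=\min\Big\{1,\ r\tau_e+\sum_{(v,u)\in e}\Big(\frac{rW_{vu}}{d_u}+\sum_j\frac{\|\xi^j_{vu}\|}{t_j}\Big)\Big\}.$$
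Then $\sum_ep_e\le nr(\ell+2)$.

*Families.* We check the hypotheses of Lemma 1. All variance sums run over edges with $p_e<1$.

For (b), take
$$X_e^{\mathrm b}=-\sum_{(v,u)\in e}\frac{W_{vu}}{d_u}\,\delta_v\delta_u^T\ne0 .$$
Degrees are preserved, so $ED^{-1}=\sum_es_eX_e^{\mathrm b}$. We have $\|X_e^{\mathrm b}\|\le p_e/r$. The two variance matrices are diagonal, with entries at most
$$\frac1r\sum_u\frac{W_{vu}}{d_u}\le\frac\rho r\qquad\text{and}\qquad\frac1r\sum_v\frac{W_{vu}}{d_u}=\frac1r .$$
So $\sigma=\sqrt{\rho/r}$ is admissible.

For (c), we have $\|X_e^{\mathrm c}\|\le p_e/r$ and $\sum_e(X_e^{\mathrm c})^2/p_e\preceq\Pi/r$. So $\sigma=1/\sqrt r$ is admissible.

For (a), take
$$X_e^j=\sum_{(v,u)\in e}\delta_v(P_j\xi^j_{vu})^T .$$
For $s\in\mathcal S$, row $v$ of $E\Psi Q_j$ equals $\sum_us_{vu}\xi^j_{vu}$. Hence $E\Psi P_j=\sum_es_eX_e^j$. If $p_e<1$, then $\sum_{(v,u)\in e}\|\xi^j_{vu}\|\le t_jp_e$. This gives $\|X_e^j\|\le t_jp_e$ and $\|\xi^j_{vu}\|^2/p_e\le t_j^2$. The arcs of an edge have distinct tails, so
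$$\sum_e\frac{(X_e^j)^TX_e^j}{p_e}\preceq P_jM_jP_j\preceq\alpha I,\qquad\sum_e\frac{X_e^j(X_e^j)^T}{p_e}\preceq2\Delta t_j^2I .$$
Thus $\sigma_j^2=\alpha+2\Delta t_j^2$ is admissible, and $t_j\le3\sqrt{(\log n)/n}\,\|B\|_F/r$.

Apply Lemma 1 to these families, of which there are at most $\ell+2$. The size is $\tilde O(nr)$, and (b) and (c) hold. Part (a) follows from $\|E\Psi\|\le\sum_j\|E\Psi P_j\|$. ∎

### A.4 Proof of Theorem 2

Apply Proposition 1 with $\Psi=L^+-D^{-1}\Pi$, so that $B=WD^{-1}\Pi$. The nonnegative matrix $WD^{-1}$ has column sums 1 and row sums at most $\rho$. Hence $\|B\|\le\sqrt\rho$. Also,
$$\|B\|_F^2\le\sum_{v,u}(W_{vu}/d_u)^2\le\frac{n\,w_{\max}}{d_{\min}}=\frac{n\rho}\Delta .$$
Parts (a) and (b) give
$$\|EL^+\|\le\|E\Psi\|+\|ED^{-1}\|\le\tilde O(\sqrt{\rho/r}).\tag{1}$$
Since $E\mathbf 1=0$, we have $Ex=EL^+Lx$. Taking $r=\tilde O(\rho/\varepsilon^2)$ proves the theorem. ∎

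### A.5 Proof of Lemma 2

On $\mathbf 1^\perp$, the matrix function $F(z)=L^{z-1}EL^{-z}$ is entire, and its norm depends only on $\operatorname{Re}z$. By the three lines theorem, $\gamma\mapsto\eta_\gamma$ is log-convex. This proves the first claim. Transposition gives $\eta_{2-\gamma}=\eta_\gamma$, so $\eta_\gamma$ is nondecreasing on $[1,\infty)$.

Let $\eta=\eta_\gamma$. We claim that for $-1\le\beta\le\gamma$,
$$(1-\eta)^{\beta+2}L^\beta\preceq\tilde L^\beta\preceq(1-\eta)^{-\beta-2}L^\beta\qquad\text{on }\mathbf 1^\perp .$$
Since $\eta_1\le\eta$, we have $(1-\eta)L\preceq\tilde L\preceq(1+\eta)L$. Löwner–Heinz and inversion then give the claim for $|\beta|\le1$.

For $\beta>1$, write $x^T\tilde L^\beta x=(\tilde Lx)^T\tilde L^{\beta-2}(\tilde Lx)$ and apply the claim for $\beta-2$. Because $\eta_\beta\le\eta$, the norm $\|L^{\beta/2-1}\tilde Lx\|$ lies within a factor $1\pm\eta$ of $\|L^{\beta/2}x\|$. This completes the induction.

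Finally, $(1-\eta)^{\gamma+2}\ge1-\varepsilon/2$, and the reciprocal is at most $1+\varepsilon$. ∎

### A.6 Proof of the upper bounds in Theorems 3 and 4

**Theorem 3.** The reweighting of A.4 has $\eta_1\le\tilde O(r^{-1/2})$ by part (c) and $\eta_2\le\tilde O(\sqrt{\rho/r})$ by (1). Lemma 2 gives $\eta_\gamma\le\tilde O(\sqrt{\rho^{\gamma-1}/r})$. Take $r=\tilde O(\rho^{\gamma-1}/\varepsilon^2)$.

**An eigenvalue bound.** For a connected unweighted graph with Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$,
$$\lambda_{k+1}\ge\frac{d_{\min}k^2}{80n^2}.\tag{2}$$
We include the spectral embedding argument of Lyons and Oveis Gharan [21].

Let $P$ project onto eigenvectors $2,\dots,k+1$. Choose $v$ with $a^2:=P_{vv}\ge k/n$, and set $x=P\delta_v/a$. Then $\|x\|=1$, $x_v=a$ and $x^TLx\le\lambda_{k+1}$. The set $Z=\{u:x_u>a/2\}$ has at most $4/a^2$ nodes. It is a proper subset because $x\perp\mathbf 1$.

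If $|Z|\le d_{\min}/2$, then $v$ has at least $d_{\min}/2$ neighbors outside $Z$, so $x^TLx\ge d_{\min}a^2/8$. Otherwise take a shortest path $v_0=v,\dots,v_\ell$ to the complement of $Z$. The nodes $v_{3i}$ with $3i\le\ell-2$ have disjoint neighborhoods inside $Z$. Hence
$$\ell\le\frac{3|Z|}{d_{\min}}+1\le\frac{5|Z|}{d_{\min}},\qquad x^TLx\ge\frac{a^2}{4\ell}\ge\frac{d_{\min}a^4}{80}.$$
Both cases imply (2).

For Theorem 4, let $r<n$ be an integer; if the required $r$ is at least $n$, keep the whole graph. Let $\mathcal U$ be spanned by the first $r$ eigenvectors, and let $P$ now project onto the others. Then $E=EP$. By Lemma 2, it suffices to make $\eta_\gamma\le\varepsilon/(2\gamma+4)$.

**Regular graphs of degree $d$.** Take $\Psi$ as in A.4. By (1),
$$\eta_\gamma=\|L^{\gamma/2-1}(EL^+)L^{1-\gamma/2}P\|\le(2d/\lambda_{r+1})^{\gamma/2-1}\,\tilde O(r^{-1/2}).\tag{3}$$
By (2), this is $\tilde O\big((n/r)^{\gamma-2}r^{-1/2}\big)$. So $r=\tilde O(n^{(2\gamma-4)/(2\gamma-3)}/\varepsilon^2)$ suffices, which gives the exponent $2-1/(2\gamma-3)$.

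For the exponent $3/2$, keep the graph if $d\le\sqrt n$. Otherwise, $\operatorname{tr}W^2=nd$ shows that at most $4n/d<4\sqrt n$ eigenvalues of $L$ lie below $d/2$. For $r\ge4\sqrt n$, (3) then reads $\eta_\gamma\le\tilde O(r^{-1/2})$. Take $r=\tilde O(\sqrt n/\varepsilon^2)$.

**Unweighted graphs.** For $\gamma\ge3$, keep the graph. For $2<\gamma<3$, take $\Psi=L^{-\gamma/2}P$, so that $B=L^{1-\gamma/2}P$. By (2),
$$\|B\|^2=O\big((n/r)^{2\gamma-4}\big),\qquad\|B\|_F^2=O\Big(\sum_{k=r}^{n}(n/k)^{2\gamma-4}\Big).$$
Since $\|L\|\le2n$ and $\Delta\le n$, part (a) gives
$$\eta_\gamma^2\le\tilde O\big(n^{\gamma-2}r^{-2}\,(r\|B\|^2+\|B\|_F^2)\big).$$

- If $\gamma\le5/2$, the inner bracket is $\tilde O(n)$. Then $r=\tilde O(n^{(\gamma-1)/2}/\varepsilon^2)$ suffices.
- If $\gamma\ge5/2$, it is $\tilde O\big(r(n/r)^{2\gamma-4}\big)$. Then $r=\tilde O(n^{(3\gamma-6)/(2\gamma-3)}/\varepsilon^2)$ suffices.

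In both cases the size $\tilde O(nr)$ matches the table. ∎

### A.7 A family of hard graphs

We use 2-lifts [22] and a counting argument, in the manner of lower bounds for spectral sketches [23].

A *gadget* is a connected unweighted graph containing $J$ disjoint sets of $g$ *ports*. We require that the automorphisms preserving the set of all ports act transitively on it.

Take $t$ copies of a gadget, and sets $U_1,\dots,U_J$ of $h$ new nodes each. Join every node of $U_j$ to the $j$-th port set of every copy. Put $U=\bigcup_jU_j$, $N=Jh$, $b=gt$ and $m=\max(t,N)$. The nodes of $U$ have degree $b$. We require that all degrees, and $J$, be at most $b$.

Let $K$ be the principal submatrix of the Laplacian indexed by one copy of the gadget. Let $\lambda$ be its least eigenvalue and $R=\max_v(K^{-1})_{vv}$. This is an effective resistance to $U$, so it is at most the largest distance to $U$.

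For $S\in\{\pm1\}^{U\times[t]}$, let $G_S$ be the 2-lift in which the edges between $u\in U$ and copy $i$ are crossed exactly when $S_{ui}=-1$. No other edge is crossed. The lift has the same degrees as the base graph. Let $n$ be its number of nodes.

**Lemma 3.** *Suppose that $2\le\gamma\le3$, or that $1\le\gamma\le2$ and the gadget is a single node. There is a constant $C_0\ge6$ with the following property. If $\min(t,N)\ge C_0$ and*
$$\frac{b^{\gamma-2}\lambda^{1-\gamma}\,m}{RN^2}\ge C_0,\tag{4}$$
*then encoding $L^\gamma$ within a factor $1\pm\frac12$ for all the graphs $G_S$ takes $\Omega(tN)$ bits. Moreover, some $G_S$ requires $\Omega(tN/\log n)$ edges in every $(\gamma,1/2)$-sparsifier.*

*Proof.* Functions on $G_S$ that are odd under exchange of the two sheets form an invariant subspace. On it, the Laplacian acts as
$$L_S=\begin{pmatrix}I_t\otimes K&-W_S^T\\-W_S&bI\end{pmatrix},\qquad0\preceq L_S\preceq2bI .$$
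Up to zero columns and reordering, $W_S=\bigoplus_jS_j\otimes\mathbf 1_g^T$, where $S_j$ consists of the rows of $S$ in $U_j$. Write $|x|_S=(x^TL_S^\gamma x)^{1/2}$.

*Choice of signs.* A uniform sign matrix with both dimensions at most $k$ has norm at most $C\sqrt k$ with probability at least $1-e^{-k}$, for an absolute constant $C$ [24, Theorem 4.4.5]. Since $h,t,J\le b$, at least half of all $S$ satisfy
$$\|S\|\le C\sqrt m,\qquad\|W_S\|=\sqrt g\,\max_j\|S_j\|\le Cb/\sqrt t .$$
By Hoeffding's inequality and greedy selection, we can keep $\frac12e^{tN/8}$ of these that pairwise differ in at least $tN/4$ entries. Any two of them have $\|S-S'\|_F^2\ge tN$, and hence $\|S-S'\|^2\ge m$.

*Test vectors.* Let $\zeta>0$ be the unit eigenvector of $K$ for $\lambda$. By symmetry it is constant on the ports. Let $\phi$ be its sum over one port set. Then
$$N\phi=\mathbf 1^TK\zeta=\lambda\|\zeta\|_1\ge\lambda/\|\zeta\|_\infty,\qquad\|\zeta\|_\infty^2\le R\lambda .$$
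So $\phi^2\ge\lambda/(RN^2)$, and (4) gives
$$\Gamma^2:=b^{\gamma-2}\phi^2m\ge C_0\lambda^\gamma .$$

For a unit vector $c\in\mathbb R^t$, put $z=c\otimes\zeta$. Then $W_Sz=\phi Sc$. Define $x_S=(z,\,W_Sz/b)$. For $C_0$ large we have $\|x_S\|^2\le2$, and
$$L_Sx_S=(\lambda z-W_S^TW_Sz/b,\ 0).$$

Suppose that $2\le\gamma\le3$. The unit vector $(z,0)$ has Rayleigh quotient $\lambda$, so Jensen's inequality gives $\|L_S^{\gamma/2-1}(z,0)\|\le\lambda^{\gamma/2-1}$. Hence
$$|x_S|_S\le\lambda^{\gamma/2}+(2b)^{\gamma/2-1}\|W_S\|\,\phi\,\|S\|/b\le\lambda^{\gamma/2}+O(\Gamma/\sqrt t).$$

In the single-node case, $K=\lambda$, and $L_S\succeq0$ implies $W_S^TW_S/b\preceq\lambda I$. Thus $\|L_Sx_S\|\le\lambda$, and Hölder's inequality gives
$$|x_S|_S^2\le\|x_S\|^{2-\gamma}\|L_Sx_S\|^\gamma\le2\lambda^\gamma .$$
In either case, $|x_S|_S\le\Gamma/10$ once $C_0$ is large.

*Separation.* Given selected matrices $S\ne S'$, choose $c$ with $\|(S-S')c\|^2\ge m$. The vector $x_S-x_{S'}$ is supported on $U$. It has Rayleigh quotient $b$ and norm at least $\phi\sqrt m/b$. By Jensen's inequality, $|x_S-x_{S'}|_{S'}\ge\Gamma$. Therefore $|x_S|_{S'}\ge0.9\,\Gamma$.

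Let $M$ and $M'$ approximate the $\gamma$-th Laplacian powers of $G_S$ and $G_{S'}$ within $1\pm\frac12$. Testing both on $x_S$ gives
$$\|M-M'\|\ge\tfrac12(0.405-0.015)\,\Gamma^2\ge\lambda^\gamma\ge n^{-2\gamma}.$$
The last step uses $\lambda\ge1/\operatorname{tr}K^{-1}\ge n^{-2}$. In particular $M\ne M'$, which proves the bound on bits.

*Edges.* A $(\gamma,1/2)$-sparsifier of $G_S$ has $\|\tilde L\|\le3n$, so its weights are at most $3n$. Round them down to multiples of $n^{-C'}$. For symmetric matrices with spectra in $[0,3n]$,
$$\|A^\gamma-B^\gamma\|_F\le\gamma(3n)^{\gamma-1}\|A-B\|_F .$$
For a large constant $C'$, rounding therefore changes $\tilde L^\gamma$ by less than $n^{-2\gamma}/2$. Distinct selected matrices $S$ thus yield distinct rounded graphs. There are only $n^{O(k)}$ rounded graphs with at most $k$ edges, so some sparsifier has $k=\Omega(tN/\log n)$. ∎

### A.8 Proof of the lower bounds in Theorems 3 and 4

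Upper bounds on $\lambda$ and $R$ suffice to verify (4).

**Theorem 3.** If $\rho^{\gamma-1}<C_0^2$, take a cycle. Otherwise use the single-node gadget, with $h=\lfloor\rho^{\gamma-1}/C_0\rfloor$ and $t=\rho h$. Then $b=t$, $N=\lambda=h$ and $R=1/h$, and the irregularity is $\rho$. The left side of (4) equals $\rho^{\gamma-1}/h\ge C_0$.

Lemma 3 gives a graph on $n_0=2(t+h)\le4\rho^\gamma$ nodes that needs $\Omega(n_0\rho^{\gamma-1}/\log n_0)$ edges. Take $\lfloor n/n_0\rfloor$ disjoint copies. A sparsifier has the same Laplacian kernel as the graph, so it splits into sparsifiers of the copies.

**Regular graphs, $2<\gamma\le5/2$.** Let $g\ge4$ be even, and put $d=b=gt$, $J=t-1$ and $h=d-1$. The gadget has a center, which is joined to

- all $d-g$ ports;
- the two ends of an edge deleted from a clique $K_{d+1}$;
- the $g-2$ ends of a matching deleted from a second clique $K_{d+1}$.

Every node of $G_S$ then has degree $d$. We have $R\le4$, and the indicator of the first clique shows that $\lambda\le2/d$. Since $t\le N\le dt$, condition (4) holds if $d^{2\gamma-4}\ge16C_0t$.

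The least admissible $g$ gives $d=\Theta(t^{1/(2\gamma-4)})$. Then $n=\Theta(dt)$ and
$$tN=\Theta(nt)=\Theta\big(n^{2-1/(2\gamma-3)}\big).$$

**Unweighted graphs, $2<\gamma\le5/2$.** The gadget is one edge, with one end as its port. Then $J=g=1$, $b=t$, $\lambda\le1$ and $R\le2$. Condition (4) holds for $N=h=\lfloor t^{(\gamma-1)/2}/\sqrt{2C_0}\rfloor$, and all degrees are at most $b$ for large $t$. Here $n=\Theta(t)$ and $tN=\Theta(n^{(\gamma+1)/2})$.

**Unweighted graphs, $5/2\le\gamma\le3$.** The gadget is a path on $g\ge2$ nodes whose last node is joined to $g$ ports. Take $J=1$ and $N=h=b-1$. Then $R\le2g$. The test function $g-1,\dots,1,0$ along the path, extended by zero, gives $\lambda\le12/g^2$. Condition (4) holds if
$$t^{\gamma-3}g^{3\gamma-6}\ge288\,C_0 .$$
The least such $g$ is $\Theta(t^{(3-\gamma)/(3\gamma-6)})$. Then $n=\Theta(gt)$ and
$$tN=\Theta(nt)=\Theta\big(n^{(5\gamma-9)/(2\gamma-3)}\big).$$

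In each of these three families, the number of nodes is of the order of a fixed power of $t$. Every large $n$ is therefore matched from below up to a constant factor.

By Löwner–Heinz, an approximation of $L^\gamma$ yields one of every smaller power. The bounds at $\gamma=5/2$ for regular graphs, and at $\gamma=3$ for unweighted graphs, thus extend to all larger $\gamma$. ∎

## References

1. E. Bautista, P. Abry, P. Gonçalves. $L^\gamma$-PageRank for semi-supervised learning. arXiv:1903.06007, 2019.
2. X. Zhou, M. Belkin. Semi-supervised learning by higher order regularization. AISTATS, 2011.
3. J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
4. V. Sadhanala, Y.-X. Wang, R. Tibshirani. Graph sparsification approaches for Laplacian smoothing. AISTATS, 2016.
5. D. Spielman, S.-H. Teng. Spectral sparsification of graphs. SIAM J. Comput., 2011.
6. D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
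7. D. Cheng, Y. Cheng, Y. Liu, R. Peng, S.-H. Teng. Efficient sampling for Gaussian graphical models via spectral sparsification. COLT, 2015.
8. A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. FOCS, 2023.
9. M. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford, A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. STOC, 2017.
10. R. Peng, S. Sachdeva, P. Zhang, Y. Zhao. Nested effective resistance partitions and Eulerian sparsification. arXiv:2612.03239, 2026.
11. C. Babecki, S. Steinerberger, R. Thomas. Spectrahedral geometry of graph sparsifiers. arXiv:2306.06204, 2023.
12. V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA, 2020.
13. A. Jambulapati, V. Reis, K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. SODA, 2024.
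14. L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.
15. D. Serre. Divergence-free positive symmetric tensors and fluid dynamics. Ann. Inst. H. Poincaré C, 2018.
16. M. Hino. Upper estimate of martingale dimension for self-similar fractals. Probab. Theory Related Fields, 2013.
17. R. Bhatia. *Matrix Analysis*. Springer, 1997.
18. F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. Algorithmica, 1998.
19. N. Bansal. On a generalization of iterated and randomized rounding. STOC, 2019.
20. L. Pesenti, A. Vladu. Discrepancy minimization via regularization. SODA, 2023.
21. R. Lyons, S. Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. Int. Math. Res. Not., 2018.
22. Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. Combinatorica, 2006.
23. A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang. On sketching quadratic forms. ITCS, 2016.
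24. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
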